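# Dual Problems of Lagrange for Semimartingales: A Rank-One Criterion

Claude

*Autonomous unpublished manuscript*

## Introduction

Rockafellar proved that, under regularity conditions in time, a convex problem of Lagrange with a strictly feasible arc has a solvable dual among arcs of bounded variation, and he characterized optimality by an extended Hamiltonian condition. When the state is driven by noise and the constraints must hold almost surely, strict feasibility in general yields only finitely additive multipliers.

We extend his theorems to bounded semimartingale states in a Brownian filtration, allowing singular parts in both state and costate. We assume regularity in time and a uniform form of strict feasibility. We also assume that, at the strictly feasible process, the drift can be altered at linear cost in a subspace $V$, and the diffusion matrix at quadratic cost in a subspace $Z$. The theorems then hold for all such Lagrangians if and only if no rank-one matrix $ab^{\mathsf T}$ with $a\perp V$ is orthogonal to $Z$. Quadratic cost cannot in general be replaced by any faster convex growth. In the absence of noise the criterion is void, and Rockafellar's results are recovered.

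## 1. Stochastic Lagrangians

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. We allow $d=0$, in which case nothing is random. All local martingales are continuous and are stochastic integrals of $W$, and all optional processes are predictable. We use [2] for stochastic calculus, [3, Chapter 14] for normal integrands and measurable selections, and [4] for convex analysis.

The variable $\omega$ is suppressed, and "a.e." refers to $dt\times\Pr$. Matrices carry the Euclidean inner product, and $\mathcal L^r=L^r(\mathcal F_T;R^n)$. An integral is $+\infty$ unless the positive part of its integrand is integrable, and a sum is $+\infty$ if one of its terms is. The letter $C$ denotes constants that may change from line to line.

A *Lagrangian* is a normal integrand $L(t,x,v,\sigma)$, relative to the completed predictable $\sigma$-field, which is proper and convex in $(x,v,\sigma)\in R^n\times R^n\times R^{n\times d}$. The problem of Lagrange is to minimize
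$$E\int_0^T L(t,x,v,\sigma)\,dt,\qquad dx=v\,dt+\sigma\,dW,$$
with $x(0)$ and $x(T)$ prescribed. The Hamiltonian and the dual Lagrangian are
$$H(t,x,p,q)=\sup_{v,\sigma}\{p\cdot v+q\cdot\sigma-L(t,x,v,\sigma)\},$$
$$M(t,p,s,q)=\sup_x\{s\cdot x+H(t,x,p,q)\}.\tag{1.1}$$
The primal and dual state constraints are the closed convex sets
$$X(t)=\operatorname{cl}\{x\mid L(t,x,\cdot,\cdot)\not\equiv+\infty\},\qquad P(t)=\operatorname{cl}\{p\mid M(t,p,\cdot,\cdot)\not\equiv+\infty\}.$$

For $d=0$, Rockafellar [1] assumes that $X$ and $P$ have closed graphs and nonempty interiors, that $H$ is locally summable in $t$ over these interiors, and that some absolutely continuous arc of finite cost stays interior to $X$. His Theorem 3 gives dual solutions of bounded variation and conjugacy of the optimal value functions. It also shows that, for relatively interior endpoint pairs, primal arcs of bounded variation do not lower the infimum. His Theorem 4 characterizes the optimal arcs. Pennanen and Perkkiö [5] weakened the continuity assumptions, in a theory where one of the two arcs is continuous.

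For $d\ge1$ the dual Lagrangian is due to Bismut [6]. Duality for singular stochastic control is developed in [7] and [8], and stochastic Bolza problems in discrete time are studied in [9]. The difficulty with almost sure constraints was identified by Rockafellar and Wets. Strict feasibility gives multipliers in the dual of $L^\infty$ [10]. Their singular parts can be dropped under *relatively complete recourse* [11], which means that future constraints induce no constraints on the present. Finitely additive multipliers are also used in continuous time, for portfolio problems with a floor on wealth [12].

Induced constraints are permitted in [1], and we permit them too. Theorems 3 and 4 below extend the theorems with the same numbers in [1], and Theorem 5 shows that our algebraic hypothesis is exact. Since our state constraints have closed graphs and our primal processes are bounded, the results of [5] and [6] are not special cases.

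The extended functionals and the method of perturbing the state come from [1]. The estimate underlying Proposition 3 is the subharmonicity argument of Stein and Weiss [13], in the martingale form of Janson [14] and Durrett [15]. Proposition 4 follows from it by duality, in the manner of the Fefferman–Stein decomposition of BMO [16]. Cutoffs of small BMO norm, as in Proposition 2(b), go back to Varopoulos [17].

## 2. Semimartingale Arcs

Let $\mathcal B$ be the space of processes
$$x(t+)=x(0)+dx^f([0,t])+\int_0^t\sigma\,dW,$$
where $x(0)\in R^n$, $dx^f$ is an adapted random vector measure on $[0,T]$, and
$$\|x\|_{\mathcal B}=|x(0)|+E|dx^f|([0,T])+E\Big(\int_0^T|\sigma|^2dt\Big)^{1/2}<\infty .$$
Only one-sided limits matter. We put $x(0-)=x(0)$ and $x(T)=x(T+)$, so jumps may occur at both ends. The Burkholder–Davis–Gundy (BDG) inequalities give $E\sup|x|\le C\|x\|_{\mathcal B}$.

For $x,p\in\mathcal B$ we write the Lebesgue decompositions as
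$$dx=v\,dt+\xi\,d\theta+\sigma\,dW,\qquad dp=s\,dt+\pi\,d\theta+q\,dW.\tag{2.1}$$
The coefficients are predictable, and $d\theta\ge0$ is an adapted random measure of integrable mass carried by a predictable $dt\times\Pr$-null set. Finitely many processes can share one $d\theta$. We set $Dx=(x,v,\sigma)$.

Let $\mathcal B^\infty$ consist of the bounded elements of $\mathcal B$, and let $\mathcal A\subset\mathcal B^\infty$ consist of those with $\xi\,d\theta=0$. Let $\mathcal C$ be the space of bounded continuous adapted processes. The essential supremum norm of a process is written $\|\cdot\|$.

For $0<t<T$ let $x^\circ(t)$ and $p^\circ(t)$ be the averages of the two one-sided limits. At the ends put
$$x^\circ(0)=x(0),\quad p^\circ(0)=p(0+),\quad x^\circ(T)=x(T),\quad p^\circ(T)=p(T-).$$

**Proposition 1.** *For $x,p\in\mathcal B$ there is a continuous local martingale $N$ with $N(0)=0$ and*
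$$x(t+)\cdot p(t+)-x(0)\cdot p(0)=\int_{[0,t]}(x^\circ\cdot dp^f+p^\circ\cdot dx^f+\sigma\cdot q\,dt)+N(t).\tag{2.2}$$
*If $x$ is bounded, then $E\int|\sigma|^2dt<\infty$. Both statements remain true if the martingale parts of $x$ and $p$ are only local martingales.*

*Proof.* The jump of $x\cdot p$ equals both $x(t-)\cdot\Delta p+p(t+)\cdot\Delta x$ and $x(t+)\cdot\Delta p+p(t-)\cdot\Delta x$, hence also their average. Thus (2.2) is Itô's product formula. For the second statement take $p=x$, stop $N$, and take expectations. ∎

For a predictable process $v$, let $\|v\|_*$ be the least constant that bounds $E[\int_t^T|v|\,dr\mid\mathcal F_t]$ for all $t$. Let $\mathcal E$ be the space of predictable triples $e=(y,v,\sigma)$ with $y\in\mathcal C$ and
$$\|e\|_{\mathcal E}=\|y\|+\|v\|_*+\big\||\sigma|^2\big\|_*^{1/2}<\infty .$$
Integration by parts against the running maximum of $|p|$ gives $E\int|p||v|\,dt\le\|v\|_*E\sup|p|$. Combining this with Fefferman's inequality [2, Chapter VII], we have
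$$E\int_0^T(|p||v|+|q||\sigma|)\,dt\le C\|p\|_{\mathcal B}\|e\|_{\mathcal E}.\tag{2.3}$$

## 3. Extended Lagrange Functionals

We shall always assume:

**(A1)** *$X$ and $P$ are predictable multifunctions. Almost surely their graphs are closed in $[0,T]\times R^n$ and $\operatorname{dist}(0,P(t))$ is bounded in $t$.*

Let $r_L(t,\cdot)$ and $r_M(t,\cdot)$ be the support functions of $P(t)$ and $X(t)$. By [4, Theorem 13.3], $r_L(t,\xi)$ is the recession function of $L(t,\cdot)$ at $(0,\xi,0)$. In the notation (2.1), define
$$d\nu_x=L(t,x,v,\sigma)\,dt+r_L(t,\xi)\,d\theta,\qquad J_L(x)=E\int d\nu_x,$$
$$d\nu_p=M(t,p,s,q)\,dt+r_M(t,\pi)\,d\theta,\qquad J_M(p)=E\int d\nu_p .$$
Since $r_L$ and $r_M$ are sublinear, these functionals are convex and independent of the choice of $d\theta$.

Call $x$ *admissible* if $x\in\mathcal B^\infty$, $x(0)\in X(0)$ and $x(T)\in X(T)$ almost surely. Put
$$\langle x,p\rangle=E[x(T)\cdot p(T)]-x(0)\cdot p(0).$$

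**Theorem 1.** *Assume (A1). Let $x$ be admissible and $p\in\mathcal B$, with $J_L(x)<+\infty$ and $J_M(p)<+\infty$. Then both values are finite, each bracket in*
$$d\Gamma=[L+M-s\cdot x-p\cdot v-q\cdot\sigma]\,dt+[r_L(t,\xi)-p^\circ\cdot\xi]\,d\theta+[r_M(t,\pi)-x^\circ\cdot\pi]\,d\theta\tag{3.1}$$
*is nonnegative, and*
$$J_L(x)+J_M(p)=\langle x,p\rangle+E\,\Gamma([0,T]).\tag{3.2}$$

*Proof.* We have $x\in X$ and $p\in P$ a.e. By closedness of the graphs, the same inclusions hold for the right limits at all $t<T$ and the left limits at all $t>0$. Hence $x^\circ\in X$ and $p^\circ\in P$ for all $t$. With (1.1), this shows that the brackets are nonnegative. By (2.2),
$$(\nu_x+\nu_p)([0,t])=\Gamma([0,t])+x(t+)\cdot p(t+)-x(0)\cdot p(0)-N(t).\tag{3.3}$$
Stop at the first time $|N|=j$, or at $T$, take expectations, and let $j\to\infty$. The product terms converge because $x$ is bounded and $\sup|p|$ is integrable. Monotone convergence applies to $\Gamma$ and to the positive and negative parts of $\nu_x$ and $\nu_p$. The positive parts are integrable, so all the limits are finite. ∎

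## 4. Extended Hamiltonian Condition

We say that $x,p\in\mathcal B$ satisfy the *extended Hamiltonian condition* if, almost surely,

(4.1) $(s,p,q)\in\partial L(t,x,v,\sigma)$ for almost every $t$;

(4.2) $x(t\pm)\in X(t)$ and $p(t\pm)\in P(t)$ for every $t$;

(4.3) for $d\theta$-almost every $t$, $\pi$ is normal to $X(t)$ at $x(t\pm)$, and $\xi$ is normal to $P(t)$ at $p(t\pm)$.

Then $x$ is called *extremal*, with *coextremal* $p$. By [4, Theorem 37.5], (4.1) is equivalent to $(-s,v,\sigma)\in\partial H(t,x,p,q)$.

**Theorem 2.** *Assume (A1). Let $x$ be admissible with $J_L(x)$ finite, and let $p\in\mathcal B$.*

*(a) If $p$ is a coextremal for $x$, then $J_L(x')\ge J_L(x)+\langle x'-x,p\rangle$ for all admissible $x'$.*

*(b) If $J_L(x)+J_M(p)=\langle x,p\rangle$, then $\Delta p(t)$ is normal to $X(t)$ at $x(t)$ for $t=0,T$. The process obtained from $p$ by deleting these two jumps, with endpoints $p(0+)$ and $p(T-)$, is a coextremal for $x$.*

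*Proof.* (a) The brackets in (3.1) vanish for $(x,p)$. Hence $\nu_p$ is pathwise finite, and (3.3) holds with $\Gamma=0$. If $J_L(x')<+\infty$, then (3.3) holds for $(x',p)$ with $\Gamma\ge0$. Subtract the two identities, so that $\nu_p$ cancels, and localize as before.

(b) By (3.2) the brackets vanish. This gives (4.1), and normality at $x^\circ$ and $p^\circ$. A vector normal to a convex set at the midpoint of two of its points is normal at both. The inclusions (4.2) for the modified process were obtained in the proof of Theorem 1. ∎

For $(x_0,x_1)\in R^n\times\mathcal L^\infty$ and $(p_0,p_1)\in R^n\times\mathcal L^1$, define the convex optimal value functions
$$\begin{aligned}
f_L(x_0,x_1)&=\inf\{J_L(x)\mid x\text{ admissible},\ x(0)=x_0,\ x(T)=x_1\},\\
f_L^{\mathcal A}(x_0,x_1)&=\inf\{J_L(x)\mid x\in\mathcal A,\ x(0)=x_0,\ x(T)=x_1\},\\
f_M^{\mathcal B}(p_0,p_1)&=\inf\{J_M(p)\mid p\in\mathcal B,\ p(0)=p_0,\ p(T)=p_1\}.
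\end{aligned}$$
By (A1), every $x\in\mathcal A$ with $J_L(x)<+\infty$ is admissible. Thus $f_L\le f_L^{\mathcal A}$.

## 5. Analysis of the Regularity Conditions

Put $m(t,a)=\inf_{v,\sigma}\{L^+(t,a,v,\sigma)+|v|+|\sigma|^2\}$.

**(A2)** *Almost surely, for each $t$ and each $a\in\operatorname{int}X(t)$, the function $m(\cdot,a)$ is summable over a relatively open subinterval containing $t$.*

Fix subspaces $V\subset R^n$ and $Z\subset R^{n\times d}$. We require a process $\bar x\in\mathcal A$ with $D\bar x\in\mathcal E$, constants $\varepsilon,c>0$, and a process $\beta\ge0$ with $E\int\beta\,dt<\infty$, for which the following hold.

**(A3)** *For each of the $2n$ vectors $a_i$ of length $\varepsilon$ along the coordinate axes, there are predictable $u_i,\eta_i$ with $\int_0^T|u_i|\,dt\le c$, $|\eta_i|\le c$ and*
$$L\big(t,D\bar x+(a_i,u_i,\eta_i)\big)\le\beta\quad\text{a.e.}$$

**(A4)** *There are predictable linear maps $G(t):R^{n\times d}\to R^n$ of norm at most $c$ such that, a.e.,*
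$$L\big(t,D\bar x+(0,w+G\zeta,\zeta)\big)\le\beta+c|w|+c|\zeta|^2\qquad\text{for all }w\in V,\ \zeta\in Z.$$

The last condition involves only the two subspaces.

**(A5)** *No rank-one matrix $ab^{\mathsf T}$ with $a\perp V$ is orthogonal to $Z$.*

Condition (A5) holds if $V=R^n$ or $Z=R^{n\times d}$, but it can hold with far less control. For example, take $V=\{0\}$ and let $Z$ be the space of Hankel matrices, whose dimension is $n+d-1$. Then $ab^{\mathsf T}\perp Z$ says that the polynomials with coefficient vectors $a$ and $b$ have product zero, so $a=0$ or $b=0$.

For $d=0$, the hypotheses of [1, Theorem 3] imply (A1)–(A3), by [1, Propositions 5 and 7]. They imply (A4) with $V=\{0\}$, and (A5) is void. We do not require $\operatorname{int}P(t)\ne\emptyset$.

**Normalization.** Replace $L$ by $L(t,D\bar x+\cdot)$. This translates $J_L$, $X$ and the primal value functions, and it preserves (A1) and the extended Hamiltonian condition. It also preserves (A2): the function $m(t,\cdot)$ is convex, and a continuous path through a point of $\operatorname{int}X(t)$ stays, for nearby times, in a simplex with vertices in $\operatorname{int}X(t)$. By (2.2) and (2.3), $J_M(p)$ becomes $J_M(p)-\langle\bar x,p\rangle$.

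We therefore take $\bar x=0$ in the propositions and proofs that follow. Then $L(t,0)\le\beta$ a.e., and almost surely $0\in\operatorname{int}X(t)$ for all $t$. For any predictable triple write
$$K(z,v,\sigma)=E\int_0^TL(t,z,v,\sigma)\,dt.$$

A *switch* is an adapted, absolutely continuous, nondecreasing process $\lambda$ with values in $[0,1]$ and $\lambda(0)=0$.

**Proposition 2.** *(a) Let $y$ be a continuous adapted real process with $y(0)\le0$. There is a switch which is $0$ as long as $y$ has not exceeded $0$, and is $1$ once $y$ has reached $1$.*

*(b) Let $A\in\mathcal F_T$ and $\Pr(A)\le2^{-j}$, where $j\ge1$. There is a switch $\lambda$ such that*
$$\|\dot\lambda\|_*\le3/j,\qquad\Pr(\lambda(T)>0)\le2^j\Pr(A),\qquad\lambda(T)=1\text{ on }A.$$
*Moreover, if a continuous adapted process $y$ vanishes identically off $A$, then $\lambda=1$ wherever $y\ne0$.*

*(c) Let $N$ be a square-integrable $V$-valued martingale with $N(0)=0$, and let $h>0$. There is a predictable $V$-valued $w$ with*
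$$\Big\|N-\int_0^\cdot w\,dt\Big\|\le2h,\qquad E\int_0^T|w|\,dt\le E|N(T)|^2/h .$$

*Proof.* (a) For $i\ge1$ let $\tau_i$ be the first time $y=1-2^{-i}$, with $\tau_i=\infty$ if there is none. Since $\tau_{i+1}>\tau_i$ when $\tau_i$ is finite, we can choose $h_i>0$ with $\Pr(\tau_{i+1}<\tau_i+h_i)\le2^{-i}$. Set
$$\lambda(t)=\min\Big\{1,\ \sum_i h_i^{-1}(t\wedge\tau_{i+1}-t\wedge\tau_i)\Big\}.$$
If $y$ reaches $1$, then almost surely $\tau_{i+1}\ge\tau_i+h_i$ for some $i$, and $\lambda=1$ from $\tau_{i+1}$ on. Otherwise only finitely many $\tau_i$ are finite. In both cases only finitely many terms matter, so $\lambda$ is absolutely continuous.

(b) Put $N(t)=\Pr(A\mid\mathcal F_t)$. Let $\lambda_i$ be the switch given by (a) for $2^iN-1$, and let $\lambda=(\lambda_1+\dots+\lambda_j)/j$. Then $\lambda=1$ wherever $N=1$. This covers time $T$ on $A$, and, by rational times and continuity, the set where $y\ne0$. Doob's inequality gives the bound on $\Pr(\lambda(T)>0)$.

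Let $N^*$ be the running maximum of $N$, and consider $E[\lambda_i(T)-\lambda_i(t)\mid\mathcal F_t]$. It is zero if $N^*(t)\ge2^{1-i}$. If $N^*(t)\le2^{-i}$ it is at most $2^iN(t)$, and these bounds sum to at most $2$. At most one index remains, and it contributes at most $1$.

(c) Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|N-N(\tau_i)|=h$. Let $\lambda_i$ be the switch for $|N(t)-N(t\wedge\tau_i)|/h$. Define $w$ by
$$\int_0^tw\,dr=\sum_{i\ge1,\ \tau_i\le T}\lambda_i(t)\,[N(\tau_i)-N(\tau_{i-1})].$$
The sum is zero before $\tau_1$. On $[\tau_i,\tau_{i+1})$ it lies on the segment from $N(\tau_{i-1})$ to $N(\tau_i)$, which gives the first bound. Each term has variation at most $h$. By orthogonality of martingale increments, the expected number of terms is at most $E|N(T)|^2/h^2$. ∎

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $q^Z$ denote the orthogonal projection of a matrix $q$ onto $Z$. Condition (A5) enters only through the next estimate.

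**Proposition 3.** *Assume (A5). Let $p\in\mathcal B$ take values in $V^\perp$ and satisfy*
$$|dp^f|\le(k|p|+c|q|)\,dt+d\nu,\qquad|q^Z|\le c|p|+g,$$
*where $k,g\ge0$ are predictable, $\int_0^Tk\,dt\le c$, and $\nu\ge0$ is a random measure. Then*
$$\|p\|_{\mathcal B}\le C\Big\{E|p(T)|+E\nu([0,T])+\Big(E\int_0^Tg^2dt\Big)^{1/2}\Big\},\tag{5.1}$$
*where $C$ depends only on $V,Z,T,c$.*

*Proof.* The subspace $Y=\{q\mid\Pi q=q,\ q^Z=0\}$ contains no matrix of rank one. The operator norm of each nonzero $q\in Y$ is therefore less than $|q|$. By compactness there is $\alpha\in(0,1)$ with
$$(2-\alpha)|q^{\mathsf T}a|^2\le|a|^2|q|^2\qquad(a\in R^n,\ q\in Y).$$
Let $N$ be a martingale with integrable maximum whose diffusion coefficient $q'$ lies in $Y$. For $r>0$, the drift of $(r+|N|^2)^{\alpha/2}$ is
$$\frac\alpha2(r+|N|^2)^{\alpha/2-1}\Big[|q'|^2-(2-\alpha)\frac{|q'^{\mathsf T}N|^2}{r+|N|^2}\Big]\ge0 .$$
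Hence $|N|^\alpha$ is a submartingale. Doob's inequality with exponent $1/\alpha$ gives
$$E\sup_{[\rho,\tau]}|N|\le C\,E|N(\tau)|\tag{5.2}$$
on any stochastic interval $[\rho,\tau]$ on which $N$ is such a martingale.

Take the right-continuous version of $p$. Since $\Pi q=q$, we can write $q=q'+q''$ with $q'\in Y$ and $|q''|\le C|q^Z|$. Let $I=(\rho,\tau]$ be a stochastic interval with $\int_I(k+1)\,dt\le h\le1$, and put
$$S=E\Big[\sup_{[\rho,\tau]}|p|+|dp^f|(I)+\Big(\int_I|q|^2dt\Big)^{1/2}\Big].$$
Apply (5.2) to $N=p(\rho)+\int_\rho^\cdot q'\,dW$, and estimate $p-N$ by the BDG inequalities. This yields
$$S\le C\,E\Big[|p(\tau)|+|dp^f|(I)+\Big(\int_I|q''|^2dt\Big)^{1/2}\Big]\le C\big(E|p(\tau)|+\sqrt h\,S+Q\big),$$
where $Q$ is the sum of the last two terms in the braces of (5.1). For small $h$ we obtain $S\le C(E|p(\tau)|+Q)$.

The interval $(0,T]$ splits into at most $1+(c+T)/h$ such stochastic intervals. Backward induction over them, together with $|\Delta p(0)|\le\nu(\{0\})$, proves (5.1). ∎

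**Proposition 4.** *Assume (A3)–(A5). There are $\delta,C>0$ such that, whenever $\|e\|_{\mathcal E}\le\delta$, some $x\in\mathcal A$ satisfies*
$$x(0)=0,\qquad\|x\|\le C,\qquad K(Dx+e)\le C.$$

*Proof.* Write $I(u,\eta)=\Pi(\int_0^\cdot u\,dt+\int_0^\cdot\eta\,dW)$. Consider all predictable weights $\mu_i\ge0$ with $\sum\mu_i\le1$, and all predictable $Z$-valued $\zeta$ with $E\int|\zeta|^2dt\le1$. They form a weakly compact convex set in $L^2(dt\times\Pr)$. Put
$$z=\sum\mu_ia_i,\qquad u=\sum\mu_iu_i+G\zeta,\qquad\eta=\sum\mu_i\eta_i+\zeta,$$
and let $\mathcal Q$ be the set of resulting processes $z-I(u,\eta)$.

For a predictable $s\in L^2(dt\times\Pr)$, let $p(t)=-E[\int_t^T\Pi s\,dr\mid\mathcal F_t]$. Then $dp=\Pi s\,dt+q\,dW$ and $p(T)=0$. Both $p$ and $I(u,\eta)$ have square-integrable maxima, so (2.2) gives
$$E\int s\cdot[z-I(u,\eta)]\,dt=E\int(s\cdot z+p\cdot u+q\cdot\eta)\,dt.\tag{5.3}$$
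The right side is weakly continuous in $(\mu,\zeta)$, because the weights are bounded and $p\cdot u_i$ is integrable. Thus $\mathcal Q$ is weakly compact and convex. Its support function is
$$S(s)=E\int g_1\,dt+\Big(E\int g_2^2\,dt\Big)^{1/2},$$
where
$$g_1=\max_i(s\cdot a_i+p\cdot u_i+q\cdot\eta_i)^+,\qquad g_2=|(q+G^*p)^Z|.$$
We have
$$\varepsilon|s|/\sqrt n\le g_1+\sum_i|u_i||p|+c|q|,\qquad|q^Z|\le g_2+c|p|.$$
Proposition 3 gives $\|p\|_{\mathcal B}\le CS(s)$, and the first inequality then gives $E\int|s|\,dt\le CS(s)$.

Let $e=(y,v,\sigma)\in\mathcal E$. Since $E(\int|v|\,dt)^2\le2\|v\|_*^2$, identity (5.3) also holds for this triple. By (2.3),
$$E\int s\cdot[y-I(v,\sigma)]\,dt\le C\|e\|_{\mathcal E}\,S(s).$$
By separation, there is $\delta_0>0$ such that $y-I(v,\sigma)\in\mathcal Q$ whenever $\|e\|_{\mathcal E}\le\delta_0$. For such $e$, some $(\mu,\zeta)$ satisfies
$$z=y+I(u-v,\eta-\sigma)\quad\text{a.e.}$$
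In particular $\|I(u-v,\eta-\sigma)\|\le\varepsilon+\delta_0$.

It remains to treat the component in $V$. Apply Proposition 2(c) to $N=(1-\Pi)\int(\eta-\sigma)\,dW$. We obtain $w'$ such that $y'=N-\int w'\,dt$ has norm at most $\delta_0/2$. Put
$$x=I(u-v,\eta-\sigma)+y',\qquad e'=(y',0,0),\qquad w=(1-\Pi)(v-u)-w'.$$
Then $x\in\mathcal A$, $x(0)=0$, $w\in V$, and $Dx+e-e'=(z,u+w,\eta)$. By (A3), (A4) and convexity,
$$L\big(t,\tfrac12(Dx+e-e')\big)\le\beta+c|w|+c|\zeta|^2 .\tag{5.4}$$
The expected integral of the right side is bounded independently of $e$. So are $\|x\|$, the $L^1$ norm of the drift of $x$, and the $L^2$ norm of its diffusion coefficient.

We remove the error $e'$ by iteration. Given $\|e\|_{\mathcal E}\le\delta=\delta_0/4$, set $e_0=4e$. Construct $x_k,e_k'$ from $e_k$ as above, and set $e_{k+1}=2e_k'$. Then $x=\sum_{k\ge0}2^{-k-2}x_k$ belongs to $\mathcal A$, and
$$Dx+e=\sum_{k\ge0}2^{-k-1}\cdot\tfrac12(Dx_k+e_k-e_k')\quad\text{a.e.}$$
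Convexity and lower semicontinuity of $L$, with (5.4), give $K(Dx+e)\le C$. ∎

## 6. Optimal Value Functions and Duality

For a convex set $S$ in a Banach space, let $\operatorname{ri}S$ consist of the points $a\in S$ for which $\bigcup_{r>0}r(S-a)$ is a closed subspace. In finite dimensions this is the usual relative interior. We use it in $R^n\times\mathcal L^\infty$ with the norm topology.

**Theorem 3.** *Assume (A1)–(A5).*

*(a) The sets $\operatorname{dom}f_L$ and $\operatorname{dom}f_L^{\mathcal A}$ have the same norm closure. Moreover $\operatorname{ri}\operatorname{dom}f_L=\operatorname{ri}\operatorname{dom}f_L^{\mathcal A}$, and $f_L=f_L^{\mathcal A}$ on this set.*

*(b) For every $(p_0,p_1)\in R^n\times\mathcal L^1$ the infimum defining $f_M^{\mathcal B}$ is attained, and*
$$f_M^{\mathcal B}(p_0,p_1)=\sup_{x_0,x_1}\{E[x_1\cdot p_1]-x_0\cdot p_0-f_L^{\mathcal A}(x_0,x_1)\}.\tag{6.1}$$

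*(c) Formula (6.1) also holds with $f_L$ in place of $f_L^{\mathcal A}$, and $f_M^{\mathcal B}$ is weakly lower semicontinuous.*

**Theorem 4.** *Assume (A1)–(A5), and let $x$ be admissible with $J_L(x)$ finite.*

*(i) Suppose $(x(0),x(T))\in\operatorname{ri}\operatorname{dom}f_L$. Then $x$ minimizes $J_L$ among the admissible processes with these endpoints if and only if $x$ is extremal.*

*(ii) Let $g$ be a proper convex $\mathcal F_T$-normal integrand on $R^n$ such that $I_g(y)=E\,g(y)$ is bounded above near $\bar x(T)$ in $\mathcal L^\infty$. Suppose $x(0)=\bar x(0)$ and $I_g(x(T))$ is finite. Then $x$ minimizes $J_L(x)+I_g(x(T))$ among the admissible processes with this initial point if and only if it has a coextremal $p\in\mathcal B$ with*
$$-p(T)\in\partial g(x(T))+N_{X(T)}(x(T))\quad\text{a.s.},\tag{6.2}$$
*where $N_{X(T)}$ denotes the normal cone.*

For $d=0$, Theorems 3 and 4(i) give Theorems 3 and 4 of [1]. The further assertions in [1, Theorem 3(c)] are derived there from the conjugacy formula. If $M$ satisfies our hypotheses in place of $L$, then Theorem 3(b) gives primal solutions in $\mathcal B$, extending [1, Theorem 3′].

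The proofs rest on two more propositions. We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on the positive integers.

**Proposition 5.** *Assume (A1)–(A5). Let $\Lambda$ be a continuous linear functional on $\mathcal L^\infty$, and let $p_0\in R^n$ and $\gamma\in R$ satisfy*
$$\Lambda(x(T))-p_0\cdot x(0)-J_L(x)\le\gamma\qquad\text{for all }x\in\mathcal A.$$
*Then there is $p\in\mathcal B$ with $p(0)=p_0$ and $J_M(p)\le\gamma$ such that*
$$E[p(T)\cdot y]=\operatorname{Lim}\Lambda\big((1-\lambda_j(T))y\big)\qquad(y\in\mathcal L^\infty)\tag{6.3}$$
*for certain switches $\lambda_j$ with $\Pr(\lambda_j(T)>0)\le2^{-j}$.*

*Proof.* **Step 1: a finitely additive multiplier.** The function
$$\varphi(e)=\inf_{x\in\mathcal A}\{K(Dx+e)-\Lambda(x(T))+p_0\cdot x(0)\}$$
is convex on $\mathcal E$, and $\varphi(0)\ge-\gamma$. By Proposition 4 it is bounded above near $0$. It therefore has a continuous subgradient $\ell$ at $0$, and
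$$\ell(e)+\Lambda(x(T))-p_0\cdot x(0)-K(Dx+e)\le\gamma\qquad(x\in\mathcal A,\ e\in\mathcal E).\tag{6.4}$$

**Step 2: removal of the singular part.** We use a decomposition of Yosida–Hewitt type [18]. Let $\mathcal C_1$ be the Banach lattice of real bounded continuous adapted processes. Summing the moduli of the components of our functionals, we obtain a positive linear functional $\rho$ on $\mathcal C_1$ with
$$|\ell(y,0,0)|+|\Lambda(y(T))|\le\rho(|y|)\qquad(y\in\mathcal C).$$
Put
$$\alpha(h)=\sup\{\rho(y)\mid y\in\mathcal C_1,\ 0\le y\le1,\ \Pr(y\not\equiv0)\le h\}.$$
Choose $y_j$ in this class with $h=4^{-j}$ and $\rho(y_j)\to\alpha(0+)$. Proposition 2(b) gives switches $\lambda_j\ge y_j$ with $\Pr(\lambda_j(T)>0)\le2^{-j}$ and $\|\dot\lambda_j\|_*\le3/j$. Necessarily $\rho(\lambda_j)\to\alpha(0+)$. Define
$$\rho_0(y)=\operatorname{Lim}\rho((1-\lambda_j)y),\qquad\ell_0(y)=\operatorname{Lim}\ell((1-\lambda_j)y,0,0),$$
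and let $\Lambda_0$ be the right side of (6.3). Then $|\ell_0(y)|+|\Lambda_0(y(T))|\le\rho_0(|y|)$.

If $0\le y\le1$ and $\Pr(y\not\equiv0)\le h$, then evaluating $\rho$ at $\lambda_j+(1-\lambda_j)y$ gives
$$\rho_0(y)\le\alpha(2h)-\alpha(0+).$$
Let $(y_k)$ be bounded in $\mathcal C$, with $\max_t|y_k|\to0$ in probability. Since $|y_k|\le r+(|y_k|-r)^+$ for each $r>0$, the last estimate shows that $\rho_0(|y_k|)\to0$.

Applied to bounded martingales, with Doob's inequality, this shows that $\Lambda_0$ is countably additive. Thus $\Lambda_0$ is given by some $p_1\in\mathcal L^1$. By Dini's theorem, it also shows that the components of $\ell_0$ are differences of Daniell integrals on $\mathcal C_1$. They are therefore finite measures on the predictable $\sigma$-field which vanish on evanescent sets. Every such measure is generated by a predictable process of integrable variation [2, Chapter VI]. Hence $\ell_0(y)=E\int y\cdot dp^f$ for an adapted random measure $dp^f$ of integrable variation.

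Let $z\in\mathcal C$ and $x\in\mathcal A$, with $Dx=(x,v,\sigma)$ and $K(z,v,\sigma)<+\infty$. Apply (6.4) to
$$x_j=(1-\lambda_j)x,\qquad e_j=\big((1-\lambda_j)(z-x),\ \dot\lambda_jx,\ 0\big).$$
Here $Dx_j+e_j=(1-\lambda_j)(z,v,\sigma)$. Convexity, the bound $L(t,0)\le\beta$ and Fatou's lemma give $\limsup K(Dx_j+e_j)\le K(z,v,\sigma)$. Moreover $\ell(0,\dot\lambda_jx,0)\to0$, because $\|\dot\lambda_j\|_*\to0$. Therefore
$$E\int(z-x)\cdot dp^f+E[p_1\cdot x(T)]-p_0\cdot x(0)-K(z,v,\sigma)\le\gamma.\tag{6.5}$$
Taking $z=0$ and $x$ constant yields $p_0=E[p_1-dp^f([0,T])]$. Consequently
$$p(t+)=dp^f([0,t])+E\big[p_1-dp^f([0,T])\mid\mathcal F_t\big]$$
defines a process with endpoints $p_0,p_1$ and a decomposition (2.1). So far its martingale part is only known to be uniformly integrable.

**Step 3: decoupling the state from its coefficients.** Let $\mathcal T$ be the set of predictable triples $(z,v,\sigma)$ with $z\in\mathcal C$ and
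$$E\int\big[(1+|p|)|v|+|\sigma|^2+|q||\sigma|+L^+(t,z,v,\sigma)\big]dt<\infty .$$
We claim that every such triple satisfies
$$E\int z\cdot dp^f+E\int[p\cdot v+q\cdot\sigma-L(t,z,v,\sigma)]\,dt\le\gamma.\tag{6.6}$$
Put $x=\int v\,dt+\int\sigma\,dW$ and $\chi_j(t)=\min\{1,(j+1-\max_{r\le t}|x(r)|)^+\}$. The process
$$x_j=\int\chi_j\,dx=\chi_jx-\int x\,d\chi_j$$
is bounded, so it belongs to $\mathcal A$. In (2.2) for $(x_j,p)$ the integrals have integrable variation and $x_j\cdot p$ is of class (D). The local martingale there is thus a martingale. Now (6.5), applied to $\chi_jz$ and $x_j$, gives
$$E\int\chi_jz\cdot dp^f+E\int\chi_j[p\cdot v+q\cdot\sigma-L(t,z,v,\sigma)]\,dt\le\gamma+E\int(1-\chi_j)\beta\,dt .$$
Letting $j\to\infty$ proves (6.6).

Let $\mu$ be the finite measure $E\int(\cdot)(dt+d\theta)$ on the predictable $\sigma$-field. The left side of (6.6) is $\int F\,d\mu$. Here $F=\pi\cdot z$ on the null set carrying $d\theta$, and
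$$F=s\cdot z+p\cdot v+q\cdot\sigma-L(t,z,v,\sigma)$$
elsewhere. The definition of $\mathcal T$ and (6.6) show that $F\in L^1(\mu)$.

The class $\mathcal T$ is closed under finite convex combinations with continuous adapted weights $w_i$. By convexity of $L$, the corresponding functions satisfy $\int\sum w_iF_i\,d\mu\le\gamma$. Since $\mathcal C_1$ is dense in $L^1(\mu)$, projection onto the simplex extends this inequality to all predictable weights. Hence $\int\max_iF_i\,d\mu\le\gamma$. By monotone convergence,
$$\int\sup_iF_i\,d\mu\le\gamma\quad\text{for every countable family in }\mathcal T.\tag{6.7}$$

**Step 4: identification of $J_M(p)$.** Fix a rational vector $a$ and a rational $r\in[-1,T)$. Select predictable $(v_a,\sigma_a)$ attaining $m(t,a)$ where it is finite, and set them to zero elsewhere. Let $\tau$ be the infimum of the times $t\in[r^+,T]$ at which
$$\int_{r^+}^t\big[(1+|p|)\,m(t',a)+|q|^2\big]dt'>1,$$
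with $\tau=T+1$ if there is none. By monotone convergence, the integral up to $\tau\wedge T$ is at most $1$.

The process $u(t)=E[\tau\mid\mathcal F_t]-t\wedge\tau$ is continuous and nonnegative, and it vanishes for $t\ge\tau$. Optional stopping at its first zero shows that it is positive for $t<\tau$. For $j\ge1$ put
$$\chi(t)=\min\{1,\ ju(t),\ j(t-r)^+\}.$$
Then $\chi\,(a,v_a,\sigma_a)\in\mathcal T$. By (A2), almost surely, whenever $a\in\operatorname{int}X(t)$ we have $\chi(t)=1$ for some $r$ and all large $j$.

Take predictable selections $(v_k,\sigma_k,\alpha_k)$ that are dense in the epigraph of $L(t,a,\cdot,\cdot)$ where it is nonempty. In the preceding triple, replace the last two components by $(v_k,\sigma_k)$ on the set where that epigraph is nonempty, $\chi=1$, and
$$|v_k|+|\sigma_k|+|\alpha_k|+|p|+|q|\le j.$$
The modified triples belong to $\mathcal T$. They form a countable family indexed by $(a,r,j,k)$.

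For this family, $\sup F\ge r_M(t,\pi)$ on the set carrying $d\theta$, since $X(t)$ is the closure of its interior. Elsewhere, $\sup F\ge s\cdot a+H(t,a,p,q)$ a.e., for all rational $a\in\operatorname{int}X(t)$. This function of $a$ is concave. It is either identically $+\infty$ on $\operatorname{int}X(t)$ or finite and continuous there. In both cases its supremum over the rational interior points is $M(t,p,s,q)$. Thus (6.7) gives $J_M(p)\le\gamma$.

**Step 5: $p$ belongs to $\mathcal B$.** By (A4),
$$M(t,p,s,q)+\beta\ge p\cdot w-c|w|+(q+G^*p)\cdot\zeta-c|\zeta|^2\qquad(w\in V,\ \zeta\in Z).$$
Hence $|(1-\Pi)p|\le c$ a.e., and $(q+G^*p)^Z\in L^2(dt\times\Pr)$. Proposition 1, applied after deleting the two end jumps, gives $(1-\Pi)q\in L^2(dt\times\Pr)$. It follows that $|(\Pi q)^Z|\le c|\Pi p|+g_0$ for some $g_0\in L^2(dt\times\Pr)$.

Stop $\Pi p$ when $\int|q|^2dt$ reaches $j$, and apply Proposition 3 with $\nu=|dp^f|$. The terminal values are bounded in $\mathcal L^1$ because $p$ is of class (D). Letting $j\to\infty$ gives $\Pi p\in\mathcal B$, and so $p\in\mathcal B$. ∎

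*Proof of Theorem 3(b) and (c).* Let $\gamma>-\infty$ be the supremum in (6.1), and let $\gamma'$ be the corresponding supremum for $f_L$. Theorem 1 and the inequality $f_L\le f_L^{\mathcal A}$ give
$$f_M^{\mathcal B}(p_0,p_1)\ge\gamma'\ge\gamma.$$
If $\gamma=+\infty$, every $p$ with the given endpoints attains the infimum. Otherwise apply Proposition 5 with $\Lambda(y)=E[p_1\cdot y]$. Then $p(T)=p_1$ by (6.3), and $J_M(p)\le\gamma$. Lower semicontinuity follows from (6.1). ∎

For $R\ge\varepsilon$ define
$$L_R(t,x,v,\sigma)=L^+(t,x,v,\sigma)+|v|+|\sigma|^2\quad\text{if }|x|\le R,$$
and $L_R=+\infty$ otherwise. Let $S_R$ be the set of endpoint pairs of the processes $x\in\mathcal A$ with $J_{L_R}(x)\le R$. These sets increase with $R$, and their union is $\operatorname{dom}f_L^{\mathcal A}$.

**Proposition 6.** *Under (A1)–(A5), each point of $\operatorname{dom}f_L$ lies in the norm closure of some $S_R$.*

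*Proof.* We first check that $L_R$ satisfies our hypotheses. Conditions (A2)–(A4) hold with larger $\beta$ and $c$. The primal state constraint is $X(t)\cap\{|x|\le R\}$. The recession function is $r_L^+(t,\xi)+|\xi|$, so the dual state constraint is the sum of the unit ball and
$$P_0(t)=\operatorname{cl}\operatorname{co}(P(t)\cup\{0\}).$$
To see that $P_0$ has closed graph, let $t_k\to t$ and $h_kp_k\to w$, where $p_k\in P(t_k)$ and $h_k\to h$ in $[0,1]$. If $h>0$, then $w/h\in P(t)$. If $h=0$, use (A1) to choose $p_k'\in P(t_k)$ converging along a subsequence to some $p'$. Convex combinations of $p_k'$ and $p_k$ show that $p'+rw\in P(t)$ for all $r>0$. In either case $w\in P_0(t)$.

Let $(x_0,x_1)\in\operatorname{dom}f_L$. Then $f_{L_R}(x_0,x_1)$ is finite for some $R$. By Theorem 3(b) and (c), the nonnegative convex functions $f_{L_R}$ and $f_{L_R}^{\mathcal A}$ have the same conjugate. Their epigraphs therefore have the same weak\* closure and, by convexity, the same closure in $R^n\times\mathcal L^2\times R$. Hence there are $x^k\in\mathcal A$ such that $\|x^k\|\le R$, $x^k(0)\to x_0$, $x^k(T)\to x_1$ in probability, and the variables
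$$Q_k=\int_0^TL_R(t,Dx^k)\,dt$$
have bounded expectations.

We use the Kadec–Pełczyński lemma [19]: a nonnegative $L^1$-bounded sequence has a subsequence whose truncations at suitable levels $c_k\to\infty$ are uniformly integrable. We may thus suppose that $(Q_k\wedge c_k)$ is uniformly integrable.

Fix a small $h>0$. The events
$$A_k=\{|x^k(T)-x_1|>h\}\cup\{Q_k>c_k\}$$
have probabilities tending to zero. Pass to a further subsequence with $|x^1(0)-x_0|\le h$, sparse enough that Proposition 2(b) provides switches $\lambda_k$ for $A_k$ with
$$\|\dot\lambda_k\|_*\le2^{-k}h,\qquad\Pr(\lambda_k(T)>0)\le2^{-k},\qquad\sup_iE[Q_i\wedge c_i;\ \lambda_k(T)>0]\le2^{-k}.$$
Set $\mu_k=\lambda_1\cdots\lambda_{k-1}(1-\lambda_k)$. Almost surely only finitely many of these weights are nonzero, and their sum is $1$. Put
$$x'=\sum\mu_kx^k,\qquad u=\sum\dot\mu_kx^k.$$
Then $x'(0)=x^1(0)$. Since $\mu_k(T)=0$ on $A_k$, we have $|x'(T)-x_1|\le h$ almost surely. The probability vector $(\mu_k)$ is affine in each $\lambda_i$, so $\sum|\dot\mu_k|\le2\sum\dot\lambda_k$. Hence $\|u\|_*\le2Rh$.

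The switch $\lambda_k$ equals $1$ once the accumulated cost of $x^k$ exceeds $c_k$. Thus $\int\mu_kL_R(t,Dx^k)\,dt\le Q_k\wedge c_k$, and for $k\ge2$ this integral vanishes unless $\lambda_{k-1}(T)>0$. Since $Dx'-(0,u,0)=\sum\mu_kDx^k$, it follows that $x'\in\mathcal A$ and
$$E\int L_R\big(t,Dx'-(0,u,0)\big)\,dt\le\sup_kEQ_k+1 .$$

Finally apply Proposition 4 to $L_R$. With $\kappa=2Rh/\delta<1$ and $e=(0,(1-\kappa)u/\kappa,0)$, it gives $x''\in\mathcal A$ such that $E\int L_R(t,Dx''+e)\,dt\le C$. Now
$$D\big[(1-\kappa)x'+\kappa x''\big]=(1-\kappa)[Dx'-(0,u,0)]+\kappa[Dx''+e].$$
By convexity, the endpoints of $(1-\kappa)x'+\kappa x''$ lie in a set $S_{R'}$ with $R'$ independent of $h$. They are within $Ch$ of $(x_0,x_1)$ in norm. ∎

*Proof of Theorems 3(a) and 4.* By Proposition 6 the two domains have the same closure, and hence the same closed affine hull $\mathcal H$.

Suppose one of them has a point $a$ in its ri. Then $\mathcal H$ is covered by countably many closed sets $a+j(\operatorname{cl}S_R-a)$. By Baire's theorem, some $\operatorname{cl}S_R$ has interior in $\mathcal H$. The set $S_R$ is bounded, and it contains the sum of every convex series of its elements, by the argument that ends the proof of Proposition 4. Such a set has the same interior as its closure [20]. The two convex domains therefore have the same nonempty interior in $\mathcal H$, and this interior is their common ri. Since $f_L^{\mathcal A}\le R$ on $S_R$, convexity makes $f_L^{\mathcal A}$ bounded above, relative to $\mathcal H$, near each point of that interior.

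Sufficiency in Theorem 4(i) follows from Theorem 2(a). In (ii) we add the observation that (6.2) gives
$$g(x'(T))-g(x(T))\ge-p(T)\cdot(x'(T)-x(T))$$
for every admissible $x'$.

We prove necessity and the equality of the values together, after preparing the two cases.

In case (i), let $(x_0,x_1)$ belong to the common ri. For small $\kappa\in(0,1)$ the pair $(x_0,x_1)/(1-\kappa)$ is attained by some $\tilde x\in\mathcal A$ with $J_L(\tilde x)<+\infty$. By convexity, the inequalities (A3) and (A4) hold at $(1-\kappa)\tilde x$, with the data $\kappa(a_i,u_i,\eta_i)$, $\beta+L^+(t,D\tilde x)$ and $c/\kappa$. Translation by this process preserves (A1), (A2), optimality and extremality. We may therefore suppose that $\bar x=0$ and $(x_0,x_1)=(0,0)$. In this case let $g$ be the indicator of $\{0\}$.

In both cases put
$$\psi(a,y)=\inf\{J_L(x')+I_g(x'(T)-y)\mid x'\in\mathcal A,\ x'(0)=a\}.$$
In case (i), $\psi=f_L^{\mathcal A}$, which is bounded above near the origin relative to the closed span of its domain. In case (ii), Proposition 4 with $e=(a,0,0)$ provides processes of uniformly bounded norm and cost starting at every small $a$. Scaling them down shows that $\psi$ is bounded above on a neighborhood of the origin.

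Let $\alpha=\psi(0,0)$. If $\alpha=-\infty$, the infimum over admissible processes is also $-\infty$, and no process of finite cost is optimal. If $\alpha$ is finite, $\psi$ has a continuous subgradient $(-p_0,\Lambda)$ at the origin. This means that
$$\gamma=\sup_{x'\in\mathcal A}\{\Lambda(x'(T))-p_0\cdot x'(0)-J_L(x')\},\qquad\gamma'=\sup_{y\in\mathcal L^\infty}\{-\Lambda(y)-I_g(y)\}$$
satisfy $\gamma+\gamma'\le-\alpha$. Neither is $-\infty$, so both are finite.

Take $p$ from Proposition 5. Since $I_g(0)<+\infty$, convexity and Fatou's lemma give $\limsup I_g((1-\lambda_j(T))y)\le I_g(y)$. By (6.3),
$$E[p(T)\cdot y]+I_g(y)\ge-\gamma'\qquad(y\in\mathcal L^\infty).$$
For every admissible $x'$ with $x'(0)=0$, Theorem 1 now yields
$$J_L(x')+I_g(x'(T))\ge-J_M(p)+E[p(T)\cdot x'(T)]+I_g(x'(T))\ge-\gamma-\gamma'\ge\alpha .$$
In case (i) this gives $f_L(0,0)\ge f_L^{\mathcal A}(0,0)$, which completes the proof of Theorem 3(a).

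If $x$ is optimal, equality holds throughout for $x'=x$. In particular $J_L(x)+J_M(p)=\langle x,p\rangle$, so Theorem 2(b) supplies a coextremal. Also $x(T)$ minimizes $E[p(T)\cdot y+g(y)]$ over $\mathcal L^\infty$. The interchange of minimization and integration [3, Theorem 14.60] gives $-p(T)\in\partial g(x(T))$ almost surely. The coextremal has terminal value $p(T)-\Delta p(T)$, and $\Delta p(T)$ is normal to $X(T)$ at $x(T)$. It therefore satisfies (6.2). ∎

## 7. Necessity of the Rank-One Condition

**Theorem 5.** *Let $d\ge1$, and let $a\in R^n$ and $b\in R^d$ be unit vectors. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, with $\Phi(0)=0$ and $\limsup_{r\to\infty}\Phi(r)/r^2=\infty$. There is a Lagrangian which satisfies (A1)–(A3) with $\bar x=0$, as well as*
$$L(t,0,w,\zeta)\le2+|w|+\Phi(|a\cdot\zeta b|)\qquad(w\perp a,\ \zeta\in R^{n\times d}),\tag{7.1}$$
*and for which the conclusions of Theorem 3(b) and of Theorem 4(ii), with $g=0$, are false.*

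*Proof.* Put $h=T/2$. Choose $r_k\ge1$ such that $q_k=\Phi(r_k)/r_k\ge4^kr_k$. By convexity,
$$q_kr\le\Phi(r)+q_kr_k\qquad(r\ge0).\tag{7.2}$$
On $[h,T]$, stop the martingale $1+q_kb\cdot(W(t)-W(h))$ when it reaches $0$ or $2^k$, or at $T$. Let $\tau_k$ be the stopping time and $Y_k$ the stopped value. Then
$$0\le Y_k\le2^k,\qquad EY_k=1,\qquad E(\tau_k-h)\le2^k/q_k^2 .$$
The event $A_k=\{Y_k=2^k\}$ has probability at most $2^{-k}$. Moreover
$$E[Y_k;\,A_k^c]\le2^k\Pr(\tau_k=T)\le4^k/(hq_k^2)\to0.$$

Let $\kappa$ be the largest $k$ for which $A_k$ occurs, with $\kappa=1$ if there is none. It is finite by the Borel–Cantelli lemma. Put
$$B(t)=h+E[1/\kappa\mid\mathcal F_t].$$
This process is continuous, and almost surely $B(t)>h$ for all $t$. Since $1/\kappa\le1/k$ on $A_k$, we have $E[B(T)Y_k]\to h$.

Let $l(t,r)=(r-2)^2/2$ for $t\le h$, and let $l(t,\cdot)$ be the indicator of $\{0\}$ for $t>h$. Define
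$$L(t,x,v,\sigma)=l(t,a\cdot v)+|v-(a\cdot v)a|+\Phi(|a\cdot\sigma b|)\quad\text{if }a\cdot x\le B(t),$$
and $L=+\infty$ otherwise. Then $X(t)=\{x\mid a\cdot x\le B(t)\}$, and $P(t)$ is the cylinder of radius $1$ about the line through $a$. Conditions (A1)–(A3) and (7.1) hold, with $\varepsilon=h$, $\beta=2$, $u_i=0$ and $\eta_i=0$.

Let $x$ be admissible with $J_L(x)<+\infty$, and put $y=a\cdot x$. Since $r_L(t,\xi)=+\infty$ when $a\cdot\xi\ne0$, the process $y$ has no singular part. On $[h,T]$ it is a bounded martingale. Hence
$$E[B(T)Y_k]\ge E[y(T)Y_k]=E\,y(h)+E\int_h^{\tau_k}q_k\,(a\cdot\sigma b)\,dt .$$
By (7.2), the last term is at most $E\int_h^{\tau_k}\Phi(|a\cdot\sigma b|)\,dt+2^{-k}$ in absolute value, and this tends to zero. Therefore $E\,y(h)\le h$, and
$$J_L(x)-a\cdot x(0)\ge E\int_0^h\big[\tfrac12(a\cdot v-2)^2+a\cdot v\big]dt-E\,y(h)\ge\tfrac32h-h=\tfrac12h .$$

Equality holds for $x^*(t)=\min\{t,h\}\,a$. Thus $x^*$ is optimal in the problem of Theorem 4(ii) with $g=0$. It also attains the supremum in (6.1) for $(p_0,p_1)=(-a,0)$. Observe that $x^*(t)\in\operatorname{int}X(t)$ for all $t$.

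Either of the two conclusions would now provide a coextremal $p\in\mathcal B$ for $x^*$ with $p(T)=0$; for Theorem 3(b) this follows through Theorem 2(b). Since the state constraint is never active, (4.1) and (4.3) force $s=0$ and $\pi=0$. Then $p$ is a martingale with terminal value zero, so $p\equiv0$. But (4.1) also requires $a\cdot p=-1$ a.e. on $(0,h)$, a contradiction. ∎

**Corollary.** *For given $V$ and $Z$, the conclusions of Theorems 3 and 4 hold for every Lagrangian satisfying (A1)–(A4) if and only if (A5) holds. If $d\ge1$ and $V\ne R^n$, the term $c|\zeta|^2$ in (A4) cannot be replaced by $\Phi(|\zeta|)$ for any $\Phi$ as in Theorem 5, even when $Z=R^{n\times d}$.*

*Proof.* Theorems 3 and 4 give sufficiency. If (A5) fails, choose unit vectors $a\perp V$ and $b$ with $ab^{\mathsf T}\perp Z$, and take $\Phi(r)=r^3$. Then (7.1) implies (A4) with $G=0$, and Theorem 5 gives a counterexample. For the last assertion, take any unit vectors $a\perp V$ and $b$, and use $\Phi(|a\cdot\zeta b|)\le\Phi(|\zeta|)$. ∎

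## References

1. R. T. Rockafellar, Dual problems of Lagrange for arcs of bounded variation, in *Calculus of Variations and Control Theory* (D. L. Russell, ed.), Academic Press, 1976, 155–192.
2. C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B*, North-Holland, 1982.
3. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
4. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
5. T. Pennanen and A.-P. Perkkiö, Duality in convex problems of Bolza over functions of bounded variation, *SIAM J. Control Optim.* 52 (2014); arXiv:1309.2121.
6. J.-M. Bismut, Conjugate convex functions in optimal stochastic control, *J. Math. Anal. Appl.* 44 (1973), 384–404.
7. P. Bank and H. Kauppila, Convex duality for stochastic singular control problems, *Ann. Appl. Probab.* 27 (2017); arXiv:1407.7717.
8. T. Pennanen and A.-P. Perkkiö, Convex integral functionals of regular processes, *Stochastic Process. Appl.* 128 (2018); arXiv:1508.04609.
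9. S. Álvarez, J. Deride and C. Hermosilla, On the value function of convex Bolza problems governed by stochastic difference equations, arXiv:2601.05207 (2026).
10. R. T. Rockafellar and R. J.-B. Wets, Stochastic convex programming: singular multipliers and extended duality, *Pacific J. Math.* 62 (1976), 507–522.
11. R. T. Rockafellar and R. J.-B. Wets, Stochastic convex programming: relatively complete recourse and induced feasibility, *SIAM J. Control Optim.* 14 (1976), 574–589.
12. D. Zhu, *General Quadratic Risk Minimization: a Variational Approach*, Ph.D. thesis, University of Waterloo, 2016.
13. E. M. Stein and G. Weiss, On the theory of harmonic functions of several variables I, *Acta Math.* 103 (1960), 25–62.
14. S. Janson, Characterizations of $H^1$ by singular integral transforms on martingales and $R^n$, *Math. Scand.* 41 (1977), 140–152.
15. R. Durrett, *Brownian Motion and Martingales in Analysis*, Wadsworth, 1984.
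16. C. Fefferman and E. M. Stein, $H^p$ spaces of several variables, *Acta Math.* 129 (1972), 137–193.
17. N. Th. Varopoulos, A probabilistic proof of the Garnett–Jones theorem on BMO, *Pacific J. Math.* 90 (1980), 201–221.
18. K. Yosida and E. Hewitt, Finitely additive measures, *Trans. Amer. Math. Soc.* 72 (1952), 46–66.
19. F. Delbaen and W. Schachermayer, A compactness principle for bounded sequences of martingales with applications, in *Seminar on Stochastic Analysis, Random Fields and Applications*, Birkhäuser, 1999, 137–173.
20. G. J. O. Jameson, Convex series, *Proc. Cambridge Philos. Soc.* 72 (1972), 37–47.
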